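# The Critical Round Trip Time Moment for Local Stability of Max-Min RCP with Queue Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rate Control Protocol (RCP) feeds back both rate mismatch and queue size. It scales them by the average round trip time (RTT), so that one pair of gains can serve every network. We determine when such scaling works in the standard max-min fluid model with non-negative queues and constant heterogeneous delays, over all networks in which each flow has a single bottleneck. With the average RTT it never works: every pair of positive gains is locally unstable on some two-link network. If routers use the $p$-th power mean of the RTTs of their packets, then some pair of positive gains is locally exponentially stable on all these networks if and only if $p\ge(\sqrt{13}-1)/2$. If the constraint at the empty queue is ignored, no finite $p$ works. For a single link scaled by the mean RTT of its flows, we also give a condition for global stability that holds for every population of RTTs. The largest queue gain with this property has order $a^{-2}\log(1/a)$ as the rate gain $a$ tends to zero.

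## I. Introduction

A congestion control protocol is configured once and then runs over topologies, capacities and delays that its designers never see. RCP [2] deals with this by normalization. Each router advertises one rate and updates it from the rate mismatch and the queue size, with dimensionless gains $a$ and $\beta$. It measures time in units of the average RTT of its traffic. The intention is that one choice of $(a,\beta)$ should be stable everywhere.

Existing analyses treat parts of this claim. For one link and one RTT, Balakrishnan et al. [3] give sufficient conditions for the *switched* model, in which the queue cannot become negative. Valluri [1] argues that the switch can be neglected, computes the stability region of the resulting *non-switched* model, and asks whether RCP should use queue feedback at all. The Hopf bifurcation of that model is studied in [8]. The results for general networks [4], [5] and the global result for heterogeneous RTTs [7] replace the queue by a static function of the load.

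Jain and Loguinov [6] found topologies on which RCP is unstable, and removed the queue term. Its removal is also favored in [7]–[9]. Without it, however, a link that targets full utilization has no mechanism for draining a backlog. We know of no stability theorem for RCP on general networks that keeps the queues as state variables.

In this paper we decide when queue feedback is compatible with network-independent gains. We consider local stability on networks where each flow has one bottleneck, and let routers use the $p$-th power mean of the RTTs. RCP itself has $p=1$, which suffices for stability of the rates when $\beta=0$ [5]. With queue feedback, suitable gains exist exactly when

$$p\ \ge\ p_*:=\frac{\sqrt{13}-1}{2}=1.3027\ldots$$

Thus no tuning of positive gains repairs RCP, while replacing the average RTT by the root mean square does. The non-switched model misses this conclusion, since it requires the maximum RTT. The same estimates give global stability of the nonlinear single-link model of [1], [3], with its switch and with arbitrary RTTs, under an explicit condition on the gains.

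Section II presents the models, proves the results and discusses their impact on design. Section III concludes.

## II. Stability Analysis of Two Switched RCP Models

### A. The network model

A network has finitely many links $j$, with capacities $C_j$, and finitely many flows $s$, each identified with its route. The delays from the source of $s$ to link $j$ and back are positive constants $T_{sj}$ and $T_{js}$, whose sum is the RTT $T_s$. Following [3], [5], let

$$x_s(t)=\min_{j\in s}R_j(t-T_{js}),\qquad y_j(t)=\sum_{s\ni j}x_s(t-T_{sj}),\tag{1}$$

$$\dot R_j=\frac{R_j}{C_j\tau_j}\Big(a(C_j-y_j)-\beta\frac{q_j}{\tau_j}\Big),\qquad \dot q_j=[y_j-C_j]^+_{q_j}.\tag{2}$$

Here $u^\pm=\max(\pm u,0)$, and $[u]^+_q$ equals $u$ if $q>0$ and $u^+$ if $q=0$. The time scale of link $j$ is the power mean of the RTTs of its packets:

$$\tau_j(t)=\Big(\frac1{y_j(t)}\sum_{s\ni j}x_s(t-T_{sj})\,T_s^{\,p}\Big)^{1/p}.\tag{3}$$

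For $p=\infty$ it is the largest RTT at the link. The solution of $\dot q=[u]_q^+$ is

$$q(t)=\max\Big\{q(t_0)+\int_{t_0}^tu,\ \max_{t_0\le v\le t}\int_v^tu\Big\},\tag{4}$$

which is Lipschitz in $q(t_0)$ and in the running integral of $u$.

Let $x^\star$ be the max-min fair allocation. As in [5], we omit unsaturated links, which do not constrain the flows near equilibrium. The equilibrium is $R_j^\star=\max_{s\ni j}x_s^\star$, $q_j^\star=0$. A network is *regular* if each flow $s$ has exactly one link with $R_j^\star=x_s^\star$, called its bottleneck. This is the assumption made in [5], and it excludes only ties between bottlenecks. *Unstable* will mean not Lyapunov stable. Put

$$d(a)=\frac{1-2a/\pi}{1+a}.$$

**Theorem 1.** *Consider (1)–(3) with $a,\beta>0$.*

*(i) Let $p_*\le p\le\infty$ and $a<\pi/2$, and suppose that*

$$\beta a^{1+p_*}\le\begin{cases}1/30,& a\le 1/10,\\ 10^{-5}d(a),& a>1/10.\end{cases}\tag{5}$$

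*Then the equilibrium of every regular network is locally exponentially stable.*

*(ii) Let $1\le p<p_*$. For every $a,\beta>0$ there is a regular network, with two links and three classes of flows, whose equilibrium is unstable.*

For example, (5) holds for $a=0.1$ and every $\beta\le6$.

#### 1) Reduction to one link

Fix a link $j$, and let $\tau$ be the equilibrium value of $\tau_j$. Consider the flows whose bottleneck is $j$. Let $m\in(0,1]$ be their share of $C_j$, let $\overline T$ be their mean RTT, and put $\rho=\overline T/\tau$. Write $\mathbb E$ for the average over these flows and $T=T_s/\overline T$, so that $\mathbb ET=1$.

Hold all other flows at equilibrium, measure time in units of $\overline T$, and set

$$r=\frac{R_j}{R_j^\star}-1,\qquad y=\frac{y_j-C_j}{mC_j},\qquad q=\frac{q_j}{mC_j\overline T}.$$

Linearizing the rate equation while keeping the switch gives the *link equation*

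$$\dot r=-\theta\,(\alpha y+Bq),\qquad y(t)=\mathbb E\,r(t-T),\qquad \dot q=[y]^+_q,\tag{6}$$

with $\theta\equiv1$ and effective gains

$$\alpha=am\rho,\qquad B=\beta m\rho^2.\tag{7}$$

The choice $\theta=1+r$ will be needed in Section II-B.

Let $z$ collect the deviations of all the $R_j$ and $q_j$ from equilibrium, and let $\|z_0\|$ be the supremum norm of the initial data. We also allow *jitter*: an extra input to each queue equation, whose integral over any interval of length at most one has modulus at most $\delta\ge 0$.

**Lemma 1.** *In a regular network, suppose that zero is the only bounded solution on $(-\infty,0]$ of each link equation. Then there is $K$ such that $\|z_0\|+\delta\le K^{-2}$ implies*

$$|z(t)|\le K\big(\|z_0\|e^{-t/K}+\delta\big),\qquad t\ge0.\tag{8}$$

*The same holds if the $\tau_j$ are constants.*

*Proof.* Suppose that the claim fails for every integer $K=n\ge2$. Take a violating solution, let $t_n$ be the first time at which (8) is an equality, and put $M_n=|z(t_n)|>0$. Up to that time, $|z|\le1/n$. For large $n$, (4) and Gronwall's inequality give $|z(t)|\le ce^{ct}(\|z_0\|+\delta)$ on $[0,t_n]$, with $c$ independent of $n$. Hence $t_n\to\infty$.

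The functions $z_n(t)=z(t_n+t)/M_n$ satisfy $|z_n(0)|=1$ and $|z_n(t)|\le e^{|t|/n}$ on $[-t_n,0]$. Their rate components are uniformly Lipschitz on compact intervals, and their jitter has size at most $1/n$. By the Arzelà–Ascoli theorem and (4), a subsequence converges locally uniformly on $(-\infty,0]$. The limit is bounded and nonzero. It solves the network equations with linearized rates, switched queues and no jitter.

Near equilibrium each flow follows its bottleneck. So link $j$ is influenced only by itself and by links $k$ with $R_k^\star<R_j^\star$. Take the links in increasing order of $R_j^\star$. By induction, each component of the limit solves its link equation and therefore vanishes. This is a contradiction. ∎

#### 2) Stability analysis

*a) With weak queue feedback.* The frequency estimate below is a quantitative form of the known $\pi/2$ condition for heterogeneous delays [10], [11].

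**Lemma 2.** *If $\theta\equiv1$, $0<\alpha<\pi/2$ and $0<B<\alpha^2d(\alpha)$, then every bounded solution of (6) on $(-\infty,0]$ is zero.*

*Proof.* Let $\Delta(\lambda)=\lambda+\alpha\mathbb Ee^{-\lambda T}$. For $\omega\ge0$ put $\zeta=|\Delta(i\omega)|/\alpha$. Then

$$1-\omega\le\mathbb E\cos\omega T\le\zeta,\qquad \mathbb E\sin\omega T\ge\omega/\alpha-\zeta.$$

The function $v+\cos v-\frac\pi2\sin v$ is non-negative for $v\ge0$, since its minimum is $0$, attained at $\pi/2$. Averaging it at $v=\omega T$ gives $(\frac\pi2-\alpha)\omega\le\alpha(1+\frac\pi2)\zeta$. Together with $\omega\ge1-\zeta$, this yields $\zeta\ge d(\alpha)$.

The argument used only $\mathbb ET\le1$, so no zero of $\Delta$ meets the imaginary axis as the delays shrink to zero. By Rouché's theorem, all zeros lie in the open left half-plane. Thus $1/\Delta$ is the Laplace transform of an exponentially decaying function $\Gamma$ [12]. Differentiating the rate equation and using boundedness gives $\dot r=-B\,\Gamma*\dot q$.

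Let $\|f\|^2=\int_{-\infty}^0e^{2\nu t}f(t)^2dt$ with $\nu>0$. Since $|\dot q|\le|y|$, Plancherel's theorem gives

$$\|\dot r\|\le\Big(\frac{B}{\alpha d(\alpha)}+o(1)\Big)\|y\|\qquad(\nu\to0).$$

On the other hand $qy=q\dot q$, so $\int_{-\infty}^0e^{2\nu t}qy\,dt\ge-\nu\|q\|^2$. Therefore

$$\|\dot r\|^2\ge\alpha^2\|y\|^2+B(B-2\alpha\nu)\|q\|^2.$$

For small $\nu$ the two bounds force $y=q=0$. Then $r$ is constant, and $r=y=0$. ∎

*b) With strong queue feedback.* Here we use the switch. Since $q\ge0$, queue feedback can only lower the rate. The load therefore returns to capacity slowly, however large $B$ is, and the next busy period is small.

**Lemma 3.** *Let $\alpha,B>0$, and let $(r,q)$ be a bounded solution of (6) on $(-\infty,0]$. Assume either that $\theta\equiv1$ and $\kappa=1$, or that $\theta=1+r$, $\inf\theta>0$ and $\sup\theta\le\kappa$ for some $\kappa\ge1$. Put*

$$A=\kappa\alpha,\qquad \varepsilon=\mathbb E\min\{1,\ A(e^{AT}-1)\}.$$

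*If $A\le1$ and*

$$3A\varepsilon\,(1+\kappa\sqrt B)^3<\sqrt B,\tag{9}$$

*then $r=q=0$.*

*Proof.* Let $D=\sup r^-$, $H=\sup y^+$ and $Q=\sup q$. Put $x=r$ in the first case and $x=\log(1+r)$ in the second. Then $x$ is bounded and $\dot x=-\alpha y-Bq$.

We first note that *if $y\le0$ on a half-line $(-\infty,t]$, then $q=0$ there*. Otherwise $q$, being non-increasing, exceeds a positive constant on a smaller half-line. On that half-line the bounded function $x+\alpha q$ has derivative $-Bq$, which is impossible.

*Step 1: the slope of the load.* Since $y\ge-D$, we have $\dot r\le Ay^-\le AD$, and hence $\dot y\le AD$. It follows that $y^-(t-T)\le y^-(t)+ADT$, so

$$\dot y(t)\le A\,\mathbb Ey^-(t-T)\le A\big(y^-(t)+AD\big).$$

Now suppose that $y(t)\ge0$. Integrating this inequality backwards gives $y^-(t-u)\le AD(e^{Au}-1)$. Also $y^-\le D$, so $\mathbb Ey^-(t-T)\le\varepsilon D$.

At such a time $\mathbb E\theta(t-T)\ge1$. Moreover $q(t-T)\ge q(t)-HT$. Hence $\mathbb E[(\theta q)(t-T)]\ge(q(t)-\kappa H)^+$. With $\sigma=A\varepsilon D$, we obtain

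$$\dot y\le f(q):=\sigma-B(q-\kappa H)^+\quad\text{whenever }y\ge0.\tag{10}$$

*Step 2: the overshoot.* Let $y(t)>0$. On the interval where $y$ is positive, multiply (10) by $y=\dot q$ and integrate from the left endpoint. If that endpoint is $-\infty$, use a sequence of times along which $y\to0$; one exists because $q$ is bounded. We get

$$\tfrac12y(t)^2\le\int_{q_0}^{q(t)}f\qquad\text{for some }q_0\in[0,q(t)).$$

The integral is positive and $f$ is non-increasing, so $f>0$ on $[0,q_0]$. We may therefore replace $q_0$ by $0$. Completing the square gives

$$y^2+B\big((q-\kappa H-\sigma/B)^+\big)^2\le2\sigma\kappa H+\sigma^2/B\quad\text{whenever }y>0.$$

Put $k=\kappa\sqrt B$ and $h=\sigma(2k+1)/\sqrt B$. Taking the supremum of $y$ shows that $H\le h$. The right side is then at most $h^2$, which bounds $q$ whenever $y>0$. At other times $q$ does not increase, so the preliminary observation extends the bound to all times:

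$$Q\le\kappa h+\frac\sigma B+\frac h{\sqrt B}=\frac\sigma B(2k^2+3k+2).$$

*Step 3: the undershoot.* Let $V=\kappa(\alpha H+BQ)$ and $w=-r-V$. Since $\dot r\ge-V$, we have $y\le r+V=-w$. When $w>0$, both $r$ and $y$ are negative and $\theta\le1$. Then $\dot w\le Bq$ and $q\dot q\le-qw$, so $w^2+Bq^2$ is non-increasing.

Furthermore, $w$ cannot exceed a positive constant on a half-line. If it did, $q$ would vanish there and $\dot x\ge\alpha w$ would make $x$ unbounded. So from any time with $w>0$ we can go back, keeping $w>0$, to times at which $w$ is arbitrarily small. Hence $w\le\sqrt B\,Q$, and

$$\begin{aligned}D&\le AH+\sqrt B(1+k)Q\\&\le\frac\sigma{\sqrt B}\big(2k^3+5k^2+7k+3\big)\le\frac{3A\varepsilon(1+k)^3}{\sqrt B}\,D.\end{aligned}$$

By (9), $D=0$. Then $\sigma=H=Q=0$, so $y=q=0$ and $r=0$. ∎

By convexity of the exponential,

$$\min\{1,A(e^v-1)\}\le\frac{v}{\log(1+1/A)}\ \ (v\ge0),\qquad\text{so}\qquad\varepsilon\le\frac A{\log(1+1/A)}.\tag{11}$$

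*c) Proof of Theorem 1(i).* Write $P=p_*$, so that $P(P+1)=3$. Fix a link. Power means increase with their exponent, so (3) gives

$$m\rho^P\,\mathbb ET^P\le1.$$

As $\mathbb ET^P\ge1$ and $m\le1$, we get $m\rho^P\le1$ and $\alpha\le a$. By (7),

$$\alpha B\,\mathbb E(\alpha T)^P\le\beta a^{1+P}m^{1+P}\rho^3=\beta a^{1+P}(m\rho^P)^{1+P}\le\beta a^{1+P}.\tag{12}$$

This is the step that determines the exponent. We now verify the hypothesis of Lemma 1 in three cases.

If $\alpha>1/10$, then (12) and (5) give $B/\alpha^2\le\beta a^{1+P}\alpha^{-3-P}<d(a)\le d(\alpha)$, so Lemma 2 applies.

If $\alpha\le1/10$ and $B<0.85\alpha^2$, then Lemma 2 applies because $d(\alpha)>0.85$.

In the remaining case, $\alpha\le1/10$ and $\alpha/\sqrt B<1.1$. We use Lemma 3 with $\kappa=1$. By (11), $\varepsilon<0.042$. The function $\min\{1,\alpha(e^v-1)\}$ is at most $2\alpha v$ for $v\le1$, and by (11) it is at most $v^P/2$ for $v>1$. Since $2\alpha^2\le\alpha^P/2$,

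$$\varepsilon\le2\alpha^2+\tfrac12\mathbb E(\alpha T)^P\le\mathbb E(\alpha T)^P.$$

Using $(1+u)^3\le4(1+u^3)$, (12) and (5), we find

$$\frac{3\alpha\varepsilon(1+\sqrt B)^3}{\sqrt B}\le\frac{12\varepsilon\alpha}{\sqrt B}+12\alpha B\varepsilon<0.56+0.4<1.$$

So (9) holds. Lemma 1 with $\delta=0$ completes the proof. ∎

#### 3) Instability analysis

Consider a group of flows with RTT 1, and a much smaller group with a very long RTT $L$. A busy period causes a rate cut. The second group applies that cut only after the rate has almost recovered. The router compensates, and when this group recovers in turn, the link is overloaded. The next lemma shows that the new busy period can be much larger than the previous one.

**Lemma 4.** *There is an absolute constant $c>0$ with the following property. Let $\alpha,B,\eta>0$ satisfy*

$$\eta\le c,\qquad\alpha\log(1/\eta)\le c,\qquad\alpha B\eta\ge1/c,$$

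*and put $L=\alpha^{-1}\log(1/\eta)$. Let $\tilde\alpha,\tilde B$ be continuous functions with $|\tilde\alpha/\alpha-1|\le\eta^2$ and $|\tilde B/B-1|\le\eta^2$. Suppose that*

$$\dot r=-\tilde\alpha y-\tilde Bq,\qquad y(t)=r(t-1)+\eta r(t-L),\qquad\dot q=[y]^+_q\tag{13}$$

*for $t>0$, with $r=0$ on $[-L,0]$ and $q(0)>0$. Then $q$ is unbounded.*

*Proof.* All $O(\cdot)$ and $o(1)$ terms are uniform and refer to $c\to0$.

*Step 1: the response to a rate cut.* Let $G$ solve $\dot G(u)=-\alpha G(u-1)$, with $G(0)=1$ and $G(u)=0$ for $u<0$. Let $\gamma=\alpha+O(\alpha^2)$ be the smaller root of $\gamma=\alpha e^\gamma$. The function $F=e^{\gamma u}G$ satisfies $\dot F(u)=\gamma(F(u)-F(u-1))$, so it is increasing for $u\ge0$. Thus $G$ is positive and non-increasing there, and $\dot G\le-\alpha G$ for $u>1$. Consequently

$$e^{-\gamma u}\le G(u)\le e^{\alpha}e^{-\alpha u}\quad(u\ge0),\qquad\int_0^\infty G=\frac1\alpha.\tag{14}$$

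Let $G_v(u)$ be the response at time $v+u$ of the equation $\dot r=-\tilde\alpha y$ to a unit jump in $r$ at time $v$. Put $g_v(u)=G_v(u-1)+\eta G_v(u-L)$. The solution of (13) satisfies

$$y(t)=-\int_0^tg_v(t-v)\,\tilde B(v)q(v)\,dv.\tag{15}$$

With $\tilde\alpha_v=\tilde\alpha(v+\cdot)$, variation of constants gives

$$G_v=G-G*\big[(\tilde\alpha_v-\alpha)G_v(\cdot-1)+\eta\tilde\alpha_vG_v(\cdot-L)\big].$$

By (14), the operator applied to $G_v$ on the right has norm $O(\eta)$ in the supremum norm. So $G_v=G+O(\eta)$. Substituting once more gives

$$g_v(u)=G(u-1)+\eta G(u-L)-\eta\alpha\,(G*G)(u-L-1)+O(\eta^2).$$

We have $e^{-\alpha L}=\eta$ and $(\gamma-\alpha)L=o(1)$. Hence (14) yields

$$g_v(u)=(1+o(1))e^{-\alpha u}\quad(1\le u<L),$$

$$g_v(L+\xi/\alpha)=\eta\big((2-\xi)e^{-\xi}+o(1)\big)\quad(\xi\ge0).$$

For small $c$, therefore,

$$\begin{aligned}g_v(u)&=0&&(u<1),\\ g_v(u)&\ge\tfrac12e^{-\alpha u}&&(1\le u\le L+5),\\ |g_v(u)|&\le3\eta&&(u\ge L),\\ g_v(u)&\le-\eta/30&&(|u-L-3/\alpha|\le3).\end{aligned}\tag{16}$$

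*Step 2: growing busy periods.* Set $q=0$ at negative times. Call $t_0\ge0$ an *onset of size* $I=\int_{t_0}^{t_0+1}\tilde Bq$ if $I>0$ and

$$q=0\text{ on }[t_0-L,t_0),\qquad q(t_0)\le\frac I{100},\qquad\int_0^{t_0}\tilde Bq\le\frac I{100}.$$

Time $0$ is an onset, because $q$ is constant on $[0,1]$ and $B$ is large. It suffices to show that every onset is followed by one at least 200 times as large.

Shift time so that the given onset is at $0$, and let $J=\int_0^3\tilde Bq\ge I$. For $t\ge0$, the queue before the onset contributes at most $3\eta I/100$ in modulus to (15). For $t\le L+5$, the queue after the onset contributes a non-positive amount, and $e^{-\alpha t}\ge\eta/2$. So (16) gives

$$y(t)\le\begin{cases}3\eta I/100,&0\le t\le2,\\-\frac14e^{-\alpha t}I,&2\le t\le L+5,\\-\frac14e^{-\alpha t}J,&4\le t\le L+5.\end{cases}\tag{17}$$

In particular $q(2)<I/5$, while $y\le-I/5$ on $[2,3]$. Hence $q(3)=0$. Let $t_1\in(L+5,\infty]$ be the first zero of $y$ after time 2. The queue is empty from time 3 until $t_1$. If $t_1>L+3/\alpha$, then (15) and (16) give

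$$y(L+3/\alpha)\ge\eta J/30-3\eta I/100>0,$$

a contradiction. Thus $t_1\le L+3/\alpha$.

Let $t\in[t_1,t_1+1]$. At time $t-1$ we have $q=0$ and $y\le0$, so $\dot r(t-1)\ge0$. The time $t-L$ lies in $[5,3/\alpha+1]\subset[4,L+5]$. There $q=0$ and the last bound in (17) applies. Therefore

$$\dot y(t)\ge\eta\,\dot r(t-L)\ge\eta\cdot\frac\alpha2\cdot\frac{e^{-4}J}4\ge\frac{\alpha\eta J}{500}.$$

Integrating three times from $y(t_1)=q(t_1)=0$ gives

$$\int_{t_1}^{t_1+1}\tilde Bq\ge\frac{\alpha B\eta}{6000}\,J\ge200J$$

for small $c$. The integral of $\tilde Bq$ over all times before $t_1$ is at most $2J$, and $q=0$ on $[t_1-L,t_1]$. So $t_1$ is the required onset. ∎

*Proof of Theorem 1(ii).* In the spirit of the multi-link examples of [6], we use cross traffic to shorten a router's time scale. Fix $p'\in(p,p_*)$. For small $\tau>0$ put

$$m=\tau^{p'},\quad\alpha=\frac{am}\tau,\quad B=\frac{\beta m}{\tau^2},\quad n=\lceil\alpha^{-p'}\rceil,\quad\eta=\frac1n,\quad L=\frac{\log n}\alpha.$$

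As $\tau\to0$, we have $\eta\to0$, $\alpha\log n\to0$ and $\eta L^p\to0$. Moreover

$$\alpha B\eta\sim\beta a^{1+p'}\tau^{p'^2+p'-3}\to\infty.$$

So $\alpha,B,\eta$ satisfy the hypotheses of Lemma 4.

Take two links with $C_2=n/m$ and $C_1=C_2-n-1$. Let $n$ flows with RTT 1 and one flow with RTT $L$ use link 2 only. Let $n_0>C_1$ flows with RTT $T_0$ use both links. Then $R_1^\star=C_1/n_0<1=R_2^\star$, so the network is regular. At equilibrium,

$$\tau_2^{\,p}=m+m\eta L^p+(1-m-m\eta)T_0^{\,p}.$$

The first two terms are $o(\tau^p)$, so we can choose $T_0>0$ to make $\tau_2=\tau$.

Start from equilibrium, except for a small backlog at link 2. While $R_2>R_1^\star$, link 1 remains at rest. The variables $r=R_2-1$, $y=(y_2-C_2)/n$ and $q=q_2/n$ then satisfy (13) exactly, with

$$\tilde\alpha=(1+r)\frac{am}{\tau_2(t)},\qquad\tilde B=(1+r)\frac{\beta m}{\tau_2(t)^2}.$$

Suppose that the equilibrium were Lyapunov stable. A small enough backlog would then keep $R_2>R_1^\star$ for all time, and would keep $\tilde\alpha,\tilde B$ within the tolerances of Lemma 4. That lemma makes $q$ unbounded, a contradiction. ∎

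### B. The single-link model

Model A of [1], [3], with its switch, is (1)–(2) for one link, with $\tau$ equal to the constant mean RTT of the flows. In our units it is exactly (6), with $\theta=1+r$, $\alpha=a$ and $B=\beta$.

**Theorem 2.** *Consider the switched Model A with $a,\beta>0$.*

*(i) Suppose that $A=ae^a\le1$ and*

$$3A^2\big(1+e^a\sqrt\beta\big)^3<\sqrt\beta\,\log(1+1/A).\tag{18}$$

*Then, for any capacity and any finite population of RTTs, the equilibrium is locally exponentially stable. It attracts every solution with a positive continuous rate history and $q(0)\ge0$.*

*(ii) There are absolute constants $a_0,K_0>0$ such that, if $a\le a_0$ and $\beta\ge K_0a^{-2}\log(1/a)$, the equilibrium is unstable for some population with two RTT values.*

For small $a$, condition (18) holds at $\beta=\frac14a^{-2}\log(1/a)$, so the two parts match up to a constant factor.

*Proof.* (i) By (11), condition (18) implies (9) for both $\kappa=1$ and $\kappa=e^a$. Local exponential stability follows from Lemmas 1 and 3. For convergence we need bounds on an arbitrary solution.

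Let $T_{\max}$ be the largest delay. Since $y>-1$, we have $\dot\theta\le a\theta$. For $t\ge T_{\max}$, Jensen's inequality then gives $1+y\ge\theta e^{-a}$. Thus $\dot\theta\le a\theta(1-\theta e^{-a})$, and $\limsup\theta\le e^a$. Let $M$ bound $\theta$ at all times, including the initial history.

In a busy period starting at $t_0$, put $J(t)=\int_{t_0}^tq$. Then $q(t_0)\le q(0)$, and

$$\log\frac{\theta(t)}{\theta(t_0)}=-a\big(q(t)-q(t_0)\big)-\beta J(t),\qquad q(t)^2\le q(0)^2+2MJ(t).$$

Once $J$ reaches a constant that does not depend on the busy period, $\theta\le1/2$ for the rest of that period. After a further time $T_{\max}$, the queue drains at rate at least $1/2$. Hence $q$ and $J$ are bounded uniformly over busy periods. It follows that $\dot\theta/\theta$ is bounded, and that $\log\theta$ falls by a bounded amount in each busy period.

If $t_0\ge T_{\max}$, then $y(t_0)\ge0$, so $\theta(t_0-T)\ge1$ for some flow. This bounds $\theta(t_0)$ away from zero. For $t_0\le T_{\max}$ the same follows by continuity. So $\theta$ is bounded away from zero whenever $q>0$. At positive times with $q=0$ we have $y\le0$ and $\dot\theta\ge0$. Thus $\inf\theta>0$.

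The solution is therefore bounded and Lipschitz. Every sequence of its translates by times tending to infinity has a locally uniformly convergent subsequence. Each limit satisfies the hypotheses of Lemma 3 with $\kappa=e^a$, and so vanishes. Hence $(r,q)\to0$.

(ii) Put

$$n=\lceil2a^{-1}\log(1/a)\rceil,\quad\eta=1/n,\quad\alpha=a-\eta\log n,\quad L=\alpha^{-1}\log n.$$

Take $n$ flows with RTT 1 and one flow with RTT $L$, on a link of capacity $n+1$. Their mean RTT is $(1+\eta L)/(1+\eta)$, and $\alpha(1+\eta L)=a$. Dividing the excess load and the queue by $n$ gives (13), with

$$\tilde\alpha=(1+r)\alpha,\qquad\tilde B=(1+r)B,\qquad B=\frac{\beta(1+\eta)}{(1+\eta L)^2}.$$

As $a\to0$, we have $\alpha\sim a/2$, $B\sim\beta/4$ and $\alpha\log n\to0$. Also $\alpha B\eta\sim\beta a^2/(16\log(1/a))$. For small $a_0$ and large $K_0$, Lemma 4 contradicts Lyapunov stability as before. ∎

### C. Impact of the switch

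We now replace the queue equation by $\dot q_j=y_j-C_j$, as proposed in [1].

**Proposition 3.** *In the non-switched network model, for every finite $p\ge1$ and all $a,\beta>0$, some regular two-link network is unstable. For $p=\infty$, $0<a\le1/2$ and $0<\beta\le a/4$, every regular network is locally exponentially stable.*

*Proof.* The system is smooth near equilibrium, and its linearization is block triangular. Stability is therefore decided by the link equations [12]

$$\lambda^2+(\alpha\lambda+B)\,\mathbb Ee^{-\lambda T}=0.$$

For finite $p$, use the two-link network above with the flow of RTT $L$ removed and $C_1=C_2-n$. Fix $\tau<\beta/a$ and let $m\to0$, choosing $T_0$ so that $\tau_2=\tau$. Then $B\to0$ while $k=\alpha/B=a\tau/\beta<1$ stays fixed. The implicit function theorem, applied to $\lambda/\sqrt B$, gives a root

$$\lambda=i\sqrt B+\tfrac12(1-k)B+O(B^{3/2}).$$

Its real part is positive for small $m$.

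For $p=\infty$ we have $\rho\le1$, so $\alpha\le1/2$ and $B\le\alpha/4$. Zero is not a root. A root $i\omega$ with $\omega>0$ would satisfy

$$\frac{\alpha\omega^3}{B^2+\alpha^2\omega^2}=\mathbb E\sin\omega T\le\omega,\qquad\frac{B\omega^2}{B^2+\alpha^2\omega^2}=\mathbb E\cos\omega T\ge1-\omega.$$

The first relation gives $\omega^2\le2B^2/\alpha\le B/2\le1/16$. The second then gives $1/2\ge3/4$, which is false. The same argument applies as the delays shrink to zero, where the equation is stable. So all roots have negative real part. ∎

The two models also differ on one link. At $a=0.1$, the stability region in [1] requires $\beta<0.1$. Condition (18) holds for $10^{-3}\le\beta\le25$, so throughout that range the switched model is globally stable for every population of RTTs.

The argument in [1] for dropping the switch is that a fluctuating queue has a positive mean. Under (5), with $p\ge p_*$, the bound (8) shows that small bounded jitter in the queues causes only proportionally small deviations. Such jitter does not bring back the instability of the non-switched model. This statement concerns the fluid model; we do not prove a packet-level limit theorem.

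### D. Impact of the exponent $p$

The proofs suggest a simple reading of $p_*$, ignoring constants and logarithms. A group of flows with RTT $\rho\tau$ can hold a share $m=\rho^{-p}$ of a link without changing the order of the power mean. If the link controls mainly this group, its rate recovers over a time $\tau/m$. A second group, with an RTT that long, can hold a share $m^p$.

The amplification from one busy period to the next is then the product of three factors:

- the recovery speed $m$;
- the share $m^p$ of the second group;
- a factor $\rho^3$, from three integrations over the time before the first group reacts.

The product is $\rho^{3-p-p^2}$, which stays bounded exactly when $p\ge p_*$.

In particular, $p=2$ is sufficient. A router can compute this mean by accumulating the squares of the RTT values that RCP packets already carry, with no per-flow state.

## III. Conclusions

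In the switched fluid model, positive RCP gains can be locally stable on all regular networks exactly when the routers' power mean has exponent at least $(\sqrt{13}-1)/2$. RCP as specified lies below this threshold. This supports the concern about queue feedback raised in [1], but it also shows that the queue term can be kept if the RTT statistic is changed. On a single link, Theorem 2 gives global stability for arbitrary RTTs, with a largest admissible queue gain of optimal order for small $a$.

The network result is local, and the neighborhood of attraction may depend on the network. Our unstable examples use widely spread RTTs, and we have not optimized the constants. Tied bottlenecks, queueing delay within the RTT, and the reshaping of traffic by upstream queues are not covered.
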